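# Learning a Hidden Genetic Circuit from Its Load on a Single Module

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic modules that operate in the same cell compete for ribosomes. Wang, Sontag and Del Vecchio showed that the modules' input/output functions can be learned despite this coupling, provided each module has its own input and its own measured output. Here, we ask whether the coupling can take the place of these measurements. We consider a circuit of single-input modules, wired as an unknown tree, none of whose proteins is measured. We observe only one previously characterized module, which is not connected to the circuit. We prove that its output determines the number of hidden modules, their wiring and their functions, up to explicit constants, in three settings: all cascades of saturating analytic modules, all trees of Hill modules with distinct sibling promoters, and generic trees of smooth modules. In the last setting, the wiring appears as the commutation graph of a family of vector fields determined by the data. Varying two inputs together is sufficient, whatever the size of the circuit.

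## I. Introduction

The behavior of a synthetic genetic module depends on what else the cell expresses, because all genes draw on one pool of ribosomes [2], [3]. Wang, Sontag and Del Vecchio [1] built this coupling into a machine learning model and introduced *modular identifiability*. They proved that the functions of competing modules can be recovered from experiments that vary one input at a time.

Their modules work in parallel, and each is both driven and measured. In most circuits, however, the input of a module is the protein made by another module. These internal signals can neither be set nor easily measured, and a composition $f_n\circ\cdots\circ f_1$ does not determine its factors.

In this paper, we ask what a module that has already been learned can reveal about an unknown circuit in the same cell. This module, which we call the *probe*, plays two roles. Its input changes the free ribosome level, and hence the gain of every hidden stage. Its output reports the total demand of those stages.

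We show that this determines the circuit. Theorem 1 treats cascades of unknown length, and Theorem 2 treats Hill modules with unknown wiring. Neither needs a genericity assumption or a bound on the size of the candidate circuit. Theorem 3 treats generic smooth modules with unknown wiring, and Theorem 4 shows that a sufficiently accurate fit already has the correct wiring.

**Related Work.** The forward effect of competition on a known cascade was studied in [3]. Capacity monitors [4] and resource sensors [5] measure the total demand of a circuit. We use the same kind of measurement. To our knowledge, it has not previously been shown to determine a circuit's internal structure.

In the additive nonlinear networks of Vizuete and Hendrickx [6], the topology is known, and identification requires every node to be excited or measured. Identifiability of unknown functions in differential equations of known structure is studied in [7]. In our setting, the structure is unknown, and no internal node is individually excited or measured.

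Our proofs borrow from several sources. Fefferman [8] used complex singularities to recover a network with a known activation function (see also [9]), and Theorem 2 follows this approach. Superpositions of unknown functions are studied in [10] and, for shallow networks and with the help of planar webs, in [11]. Theorem 3 combines a comparison of tangent spaces, familiar from secant varieties [12], with the degree count behind Bol's bound in web geometry [13].

## II. Problem Formulation

Consider a circuit $\Sigma$ with one external input $u>0$ and $n$ modules. Module $i$ has an unknown positive function $f_i$ on $(0,\infty)$ and an unknown *regulator* $\rho(i)\in\{0,\dots,i-1\}$, where $0$ denotes the external input. The *wiring* $\rho$ is thus a tree rooted at $0$. A module with no children is *terminal*. We write $\mathcal A$ for the set of regulators, including $0$, and $m_a$ for the number of children of $a$.

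At resource level $R>0$, the signals and the *load* of the circuit are
$$
y_0=u,\qquad y_i=R\,f_i(y_{\rho(i)}),\qquad \Lambda(u,R)=\sum_{i=1}^n f_i(y_{\rho(i)}). \tag{1}
$$
Let $\Lambda_c$ be the load of the subcircuit driven by module $c$, with $\Lambda_c=0$ if $c$ is terminal. Then
$$
\Lambda(u,R)=\sum_{\rho(c)=0}\big[f_c(u)+\Lambda_c(Rf_c(u),R)\big]. \tag{2}
$$
The data are the values of
$$
D(u,R)=\Lambda(u,R)+\beta(R) \tag{3}
$$
on an open rectangle $\Omega$ with compact closure in $(0,\infty)^2$. The rectangle may be arbitrarily small, and the *background* $\beta$ is an arbitrary unknown function. Hats refer to a candidate circuit. A candidate *fits the data*, for some background, exactly when $\hat\Lambda-\Lambda$ is independent of $u$ on $\Omega$.

**Definition 1.** Two circuits are *equivalent* if, after relabeling, they have the same wiring and, on each interval $y_{\rho(i)}(\Omega)$,

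- $\hat f_i=f_i$ if $i$ is a regulator;
- $\hat f_i-f_i$ is constant if $i$ is terminal.

A circuit is *modularly identifiable from its load* within a class if every circuit of the class that fits its data is equivalent to it.

The additive constants are unavoidable, since the background absorbs them.

## III. Model Structure Derivation

In the model of [1], a module with function $\tilde f_i$ has steady-state output $Y_i=\theta_i\tilde f_iR$, where $R=1/(1+\sum_j\tilde f_j)$ is the normalized free ribosome level. Let the input of module $i$ be $Y_{\rho(i)}$, with $Y_0=u$ and $\theta_0=1$. Setting $y_i=Y_i/\theta_i$ and $f_i(y)=\tilde f_i(\theta_{\rho(i)}y)$ gives (1). The parameter $\theta_i$ only fixes the unit of an unmeasured protein, so it cannot be learned.

Now add a probe with input $v$, whose function $g$ and parameter $\theta_{\rm p}$ were learned beforehand as in [1]. Then
$$
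Y_{\rm p}=\theta_{\rm p}\,g(v)\,R,\qquad \frac1R=1+g(v)+\Lambda(u,R)+\beta(R). \tag{4}
$$
Here $\beta$ collects all demand that responds to $u$ and $v$ only through $R$, such as a change in the host's demand or other circuits with fixed inputs.

A measurement of $Y_{\rm p}$ gives $R$ by the first equation, and then $D(u,R)$ by the second. For fixed $u$, different values of $g(v)$ force different values of $R$. Hence a steady state that depends continuously on $(u,v)$, over a box on which $g$ is not constant, provides (3) on an open rectangle.

The two inputs do have to be varied together.

**Proposition 1.** *Consider the uni-modular input set $\{v=v^*\}\cup\{u=u^*\}$ of [1], with $u$ in a compact interval. Suppose that the modules, and the steady state $R(u)$ at $v=v^*$, are smooth. Then the probe's output on this set is reproduced by a circuit with a single smooth module.*

*Proof.* Take $\hat f_1(u)=C+\Lambda(u,R(u))-\Lambda(u^*,R(u))$, with $C$ large enough to make it positive, and $\hat\beta(R)=D(u^*,R)-C$. Then $\hat D=D$ at all points $(u,R(u))$ and $(u^*,R)$. ∎

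## IV. Case of a Cascade

In this section, $\rho(i)=i-1$ and the length $n$ is unknown.

**Assumption 1.** Each $f_i$ is real analytic and non-constant. It has finite limits $f_i(0)$ and $f_i(\infty)$, with $f_i(\infty)>0$.

This covers Hill functions with basal expression and any real exponent. It also covers non-constant functions $\exp(\mathcal N(\log y))$, where $\mathcal N$ is a feedforward tanh network of any size.

### A. Modular Identifiability

**Theorem 1.** *Every cascade satisfying Assumption 1 is modularly identifiable from its load among all such cascades, of any length.*

*Proof.* By analyticity, $\hat\Lambda-\Lambda$ is independent of $u$ on all of $(0,\infty)^2$. We argue by induction on $n+\hat n$, allowing empty cascades. For a nonempty cascade,
$$
\lim_{R\to0}\Lambda=f_1(u)+\sum_{i\ge2}f_i(0),\qquad
\lim_{R\to\infty}\Lambda=f_1(u)+\sum_{i\ge2}f_i(\infty). \tag{5}
$$
In particular, only the empty cascade has a load independent of $u$. We may therefore suppose that both cascades are nonempty.

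The first limit gives $\hat f_1=f_1+c$, and by symmetry we take $c\ge0$. By (2), for every $R$, the function
$$
y\longmapsto\hat\Lambda_1(y+cR,R)-\Lambda_1(y,R) \tag{6}
$$
is constant on the interval $Rf_1((0,\infty))$. By analyticity, it is constant on $(0,\infty)$. If $c=0$, the induction hypothesis applies to the two remaining cascades.

Suppose that $c>0$, and let $R\to\infty$ with $y$ fixed. All signals in the first term of (6) tend to infinity, so that term tends to the constant $\sum_{i\ge2}\hat f_i(\infty)$. If $n\ge2$, the second term tends to $f_2(y)$ plus a constant, which would make $f_2$ constant. Hence $n=1$. Then $\hat\Lambda_1$ is independent of its first argument, so $\hat n=1$. Both modules are terminal, and they differ by a constant. ∎

### B. Example

Let $n=2$, $r=\log R$ and $\psi(x)=f_2(e^x)$. Then
$$
w:=\partial_r\log|\partial_r\partial_uD|=(\psi'''/\psi'')\big(r+\log f_1(u)\big).
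$$
Wherever the expressions are defined, the sensitivity of the first hidden module is therefore
$$
f_1'(u)/f_1(u)=\partial_uw/\partial_rw .
$$
The formula degenerates for $f_2(y)=y$. In that case, replacing $f_1$ by $f_1+c$ changes the load by $c(1+R)$, which the background absorbs. Some condition on the modules is thus necessary.

## V. Case of Hill Modules with Unknown Wiring

We next allow any tree, with modules of the form used in the examples of [1].

**Assumption 2.** Each module is a Hill function
$$
f(y)=\frac{f^0K^h+f^\infty y^h}{K^h+y^h},\qquad f^0,f^\infty,K>0,\quad f^0\ne f^\infty,\quad h\in\{1,2,\dots\}. \tag{7}
$$
Modules with the same regulator have different pairs $(K,h)$.

Without the last condition, two terminal modules could be merged into one.

We regard loads as rational functions on the product of two Riemann spheres. Call such a function *tame* if it is holomorphic near the four corners $\{0,\infty\}^2$. A Hill function $f(y)$ is tame. The map $(y,R)\mapsto(Rf(y),R)$ is holomorphic near the corners and sends corners to corners. By (2) and induction, every load is tame.

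We will use the following fact twice. The point $\omega=Ke^{\mathrm i\pi/h}$ is a pole of (7), and
$$
\text{a Hill function with a pole at }\omega\text{ and exponent }h'\le h\text{ has }(K',h')=(K,h). \tag{8}
$$
Indeed, $\omega^{h'}=-K'^{h'}$ forces $K'=K$ and $e^{\mathrm i\pi h'/h}=-1$.

**Proposition 2.** *Let $f_1,\dots,f_m$ be pairwise non-proportional functions of the form (7). Let $L_1,\dots,L_m$ be tame, and let $G$ be rational. If*
$$
G(y)+\sum_c L_c(Rf_c(y),R) \tag{9}
$$
*is independent of $y$, then every $L_c$ is independent of its first argument.*

*Proof.* Discard the terms that satisfy the conclusion, and suppose that some remain. Among them, choose $c$ with the largest Hill exponent, and let $\omega$ be the pole of $f_c$ defined above. Write $\sigma_c(y,R)=(Rf_c(y),R)$.

The polar set of a tame function is closed and misses the corners. Along it, the first coordinate therefore stays away from $0$ and $\infty$ as $R\to0$ or $R\to\infty$.

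Since $L_c$ depends on its first argument, its polar set has an irreducible component $\Delta$ on which $R$ is not constant. Thus $R$ takes all values on $\Delta$. Choose $(s_j,R_j)\in\Delta$ with $0\ne R_j\to0$. Then $s_j/R_j\to\infty$, so there are points $y_j\to\omega$ with $R_jf_c(y_j)=s_j$. After passing to a subsequence, the points $(y_j,R_j)$ lie on one irreducible component $\Gamma$ of the closure of $\sigma_c^{-1}(\Delta)$. Since $R$ is not constant on $\Gamma$, its image is dense in $\Delta$. Hence $\Gamma$ is a polar curve of $L_c\circ\sigma_c$.

Next choose $(y_j',R_j')\in\Gamma$ with finite $R_j'\to\infty$ and $y_j'\to\zeta$. The numbers $R_j'f_c(y_j')$ are eventually bounded, so $f_c(\zeta)=0$. In particular $\zeta\ne\omega$, and $y$ is not constant on $\Gamma$ either.

It follows that $\Gamma$ is a polar curve of neither $G$ nor the sum (9). It must therefore be a polar curve of another term $L_{c'}\circ\sigma_{c'}$. Then $\sigma_{c'}$ maps both sequences into the polar set of $L_{c'}$, which gives $f_{c'}(\omega)=\infty$ and $f_{c'}(\zeta)=0$. By (8), $f_c$ and $f_{c'}$ have the same pair $(K,h)$. Their common zero shows that they also have the same ratio $f^0/f^\infty$. They are thus proportional, a contradiction. ∎

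**Theorem 2.** *Every circuit satisfying Assumption 2 is modularly identifiable from its load among all such circuits, of any size and wiring.*

*Proof.* The rational function $\hat\Lambda-\Lambda$ is independent of $u$. We again use induction on $n+\hat n$, allowing empty circuits. Letting $R\to0$ in (2) shows that
$$
\sum_{\hat\rho(c)=0}\hat f_c-\sum_{\rho(c)=0}f_c
$$
is constant. Applying (8) to a term of largest exponent shows that the functions $1/(K^h+u^h)$, for distinct pairs $(K,h)$, are linearly independent modulo constants. The children of the two roots can therefore be matched so that each $\hat f_c-f_c$ is constant. In particular, only the empty circuit has a load independent of $u$.

Among the functions $f_c$ and $\hat f_c$, only matched ones can be proportional, and matched proportional functions are equal. We group equal functions and apply Proposition 2 to $\hat\Lambda-\Lambda$.

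If $\hat f_c=f_c$, then $\hat\Lambda_c-\Lambda_c$ is independent of its first argument, and the induction hypothesis applies. If $\hat f_c\ne f_c$, then $\hat\Lambda_c$ and $\Lambda_c$ are each independent of their first argument, so both modules are terminal. ∎

## VI. Case of Smooth Modules with Unknown Wiring

We now assume no functional form, and we drop analyticity.

**Assumption 3.** The modules are $C^\infty$, and no two terminal modules have the same regulator.

The second condition is needed because two such modules enter the load only through their sum. Since a terminal module can likewise be split in two, we consider candidates with at most $n$ modules.

### A. Motivation: Wiring and Commuting Vector Fields

Set $r=\log R$, $x_0=u$, and $x_i=\log y_i$ for $i\ge1$. Then
$$
x_i=r+\phi_i(x_{\rho(i)}),
$$
where $\phi_i$ is $\log f_i$ written in the variable $x_{\rho(i)}$. Where all $\phi_i'$ are nonzero, define
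$$
\lambda_a=\frac{\partial_rx_a}{\partial_ux_a},\qquad V_a=\partial_r-\lambda_a\partial_u,\qquad P_a=(\lambda_a,\partial_u\lambda_a).
$$
The field $V_a$ raises the resource level while adjusting $u$ to keep signal $a$ fixed. The chain rule gives
$$
\lambda_0=0,\qquad \lambda_i-\lambda_{\rho(i)}=1/\partial_ux_i. \tag{10}
$$

**Proposition 3.** *If $a$ and $b$ are adjacent in the tree, then $[V_a,V_b]=0$. For any other distinct $a$ and $b$, the bracket is $\partial_u$ times a nonzero rational function of the values $\phi_i'$ and $\phi_i''$.*

*Proof.* Suppose that $\rho(b)=a$. In the coordinates $(x_a,r)$, we have $V_a=\partial_r$ and $V_b=\partial_r-\phi_b'(x_a)^{-1}\partial_{x_a}$, and these fields commute. In general,
$$
[V_a,V_b]=\big(\det(P_a,P_b)-\partial_r(\lambda_b-\lambda_a)\big)\partial_u .
$$
Sum the vanishing coefficients along the path $a=a_0,\dots,a_l=b$. The coefficient of $[V_a,V_b]$ becomes
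$$
\det(P_a,P_b)-\sum_{s=1}^l\det(P_{a_{s-1}},P_{a_s}).
$$
This is $-2$ times the signed area of the polygon $P_{a_0},\dots,P_{a_l}$. By (10), choosing $\phi_i'$ and $\phi_i''$ successively makes the differences $P_i-P_{\rho(i)}$ arbitrary vectors with nonzero first entry. For $l\ge2$, the area therefore does not vanish identically. ∎

The main task is to show that the data determine the fields $V_a$, $a\in\mathcal A$.

### B. Two Auxiliary Results

Set
$$
N=n+1,\qquad t=N^2+1,\qquad k=t+N+N^2 .
$$
Let $J$ be the algebra of real polynomials in $\xi,\eta$ modulo terms of degree greater than $k$. Let $H_d$ be the space of forms of degree $d$. For a subspace $E\subset J$, let $\mathrm{gr}_dE\subset H_d$ consist of the degree-$d$ parts of those elements of $E$ that have no lower terms. The truncation of $E$ at degree $j$ has dimension $\sum_{d\le j}\dim\mathrm{gr}_dE$.

For a nonzero linear form $\ell$, define the $m$-dimensional space
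$$
S_d(\ell,m)=\ell^{\,d-m+1}H_{m-1}.
$$
Part (a) below is a classical fact about binary forms.

**Proposition 4.**

*(a) If the $\ell_a$ are pairwise non-proportional and $\sum_a m_a\le d+1$, then the sum of the spaces $S_d(\ell_a,m_a)$ is direct.*

*(b) Let $X$ be a power series with $X(0)=0$, $\partial_\xi X(0)\neq0$ and linear part $\ell$. Let $A_1,\dots,A_m$ be power series whose restrictions to $X=0$, as functions of $\eta$, have nonzero Wronskian at $0$. If $E$ contains all $A_iX^j$ with $j\ge1$, then $\mathrm{gr}_dE\supseteq S_d(\ell,m)$ for $m\le d\le k$.*

*Proof.* (a) After a linear change of variables and rescaling, $\ell_a=\xi+\tau_a\eta$. The space $S_d(\ell_a,m_a)$ is spanned by the $\tau$-derivatives of $(\xi+\tau\eta)^d$ of order less than $m_a$ at $\tau_a$. Linear functionals on $H_d$ turn $(\xi+\tau\eta)^d$ into arbitrary polynomials in $\tau$ of degree at most $d$. Independence follows from Hermite interpolation.

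(b) Expand the $A_i$ in the coordinates $(X,\eta)$. The matrix of the coefficients of $1,\eta,\dots,\eta^{m-1}$ is invertible over $\mathbb R[[X]]$. For each $j<m$, some combination of the $A_i$ over this ring therefore equals $\eta^j+O(\eta^m)$. Its product with $X^{d-j}$ lies in $E$ and has lowest part $\ell^{d-j}\eta^j$. These forms span $S_d(\ell,m)$. ∎

**Proposition 5.** *Let $\Psi(p,z)$ be a polynomial map and $Z$ a semialgebraic set. There is a nonzero polynomial $Q(p)$ with the following property. If $Q(p)\ne0$, $z\in Z$ and $\Psi(p,z)=0$, then $\operatorname{im}\partial_p\Psi\subseteq\partial_z\Psi(L)$ for a linear space $L$ with $\dim L\le\dim Z$.*

*Proof.* We use two standard facts [14]. A semialgebraic set is a finite union of smooth semialgebraic manifolds. The critical values of a smooth semialgebraic map into a Euclidean space lie in a proper algebraic subset.

Decompose $Z$ into manifolds $Z'$, and decompose each set $\{(p,z):z\in Z',\ \Psi=0\}$ into manifolds. Choose $Q$ vanishing on the critical values of all their projections to $p$. If $Q(p)\ne0$, every vector $\dot p$ lifts to a tangent vector $(\dot p,\dot z)$ with $\dot z\in L:=T_zZ'$. Differentiating $\Psi=0$ gives the claim. ∎

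### C. Modular Identifiability

For $q\in\Omega$, let $p(q)\in\mathbb R^{n(k+1)}$ list the numbers
$$
p_{i0}=y_i(q),\qquad p_{ij}=\phi_i^{(j)}(x_{\rho(i)}(q))/j!,\quad 1\le j\le k .
$$

**Theorem 3.** *For each wiring allowed by Assumption 3, there is a nonzero polynomial $Q$ with the following property. Suppose that $Q(p(q))\ne0$ for all $q\in\Omega$, or that the true modules are analytic and $Q(p(q))\ne0$ for one $q\in\Omega$. Let $\hat\Sigma$ be any circuit with at most $n$ smooth modules that fits the data. Then:*

*(a) We have $\hat n=n$. After relabeling, $\hat\rho=\rho$ and $\hat y_a=\gamma_ay_a$ on $\Omega$ for all $a\in\mathcal A$, with constants $\gamma_a>0$.*

*(b) If no terminal module has a sibling, then $\hat\Sigma$ is equivalent to $\Sigma$.*

The entries of $p(q)$ can be perturbed independently. For a given $q$, the condition $Q\ne0$ thus holds near $q$ for an open and dense set of modules.

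*Proof.* We build $Q$ as a finite product of nonzero polynomials depending only on $\rho$. We say "generically" whenever a factor is added. Under either hypothesis, $Q(p(q))\neq0$ on an open dense subset of $\Omega$.

*Step 1: the true circuit.* Fix $q$, and let $(\xi,\eta)$ be the displacement of $(u,r)$ from $q$. Put
$$
\Phi_i(X)=\sum_{j=1}^kp_{ij}X^j,\qquad X_0=\xi,\qquad X_i=\eta+\Phi_i(X_{\rho(i)}).
$$
The Taylor polynomial of $R\Lambda=\sum_{i\ge1} y_i$ is $F(p)=\sum_{i\ge1}p_{i0}e^{X_i}\in J$, which is polynomial in $p$. For $j\ge1$,
$$
\frac{\partial F}{\partial p_{ij}}=A_iX_{\rho(i)}^j,\qquad A_i=p_{i0}e^{X_i}+\sum_{\rho(c)=i}A_c\,\Phi_c'(X_i).
$$
For $a\in\mathcal A$, let $B_a$ be the span of the $A_iX_a^j$ with $\rho(i)=a$ and $j\ge1$. We represent the background by an extra index $*$, with $X_*=\eta$, $m_*=1$, and $B_*$ spanned by the positive powers of $\eta$. Let $C$ be the span of $1,e^{X_1},\dots,e^{X_n}$. Then
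$$
T:=\operatorname{im}dF+\mathbb R[\eta]=C+\sum_{a\in\mathcal A\cup\{*\}}B_a,\qquad \dim C\le N,\qquad \sum_{a\in\mathcal A\cup\{*\}} m_a=N .
$$

By (10) and Proposition 3, generically all $p_{i1}$ are nonzero, the $\lambda_a$ are distinct, and the fields of distinct non-adjacent nodes do not commute. The linear parts $\ell_a$ of the $X_a$, including $\ell_*=\eta$, are then pairwise non-proportional.

Generically, the $A_i$ with $\rho(i)=a$ also satisfy the Wronskian condition of Proposition 4(b). This Wronskian is a polynomial in $p$, so one example suffices. On $X_a=0$, we have $X_i=\eta$ for each child $i$.

- For the terminal child, if there is one, take $p_{i0}=1$. Then $A_i=e^\eta$.
- For any other child $i$, choose a child $c$ of $i$. Take $p_{c0}=1$ and $\Phi_c(X)=s_iX$, and set all other $p_{j0}$ in the subtree of $i$ to zero, including $p_{i0}$. Then $A_i=s_ie^{(1+s_i)\eta}$.

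Distinct nonzero numbers $s_i$ give a nonzero Wronskian. Proposition 4 now yields
$$
\mathrm{gr}_dT\supseteq S_d:=\bigoplus_aS_d(\ell_a,m_a),\qquad \dim S_d=N\qquad(N\le d\le k), \tag{11}
$$
and hence
$$
\dim T\ge N(k+1)-N^2. \tag{12}
$$

*Step 2: the candidate is not degenerate.* Since the candidate fits the data,
$$
\Psi(p,\hat p):=F(p)-\hat F(\hat p)=0\quad\text{in }J/\mathbb R[\eta].
$$
There are finitely many candidate wirings. For each, apply Proposition 5 with $Z$ the whole parameter space. Generically, we obtain
$$
T\subseteq\hat T,\qquad \dim\hat T\le N(k+1). \tag{13}
$$

Next let $Z$ be the set of $\hat p$ satisfying one of the following conditions.

1. Some $\hat\Phi_i$ is zero.
2. All $\hat p_{i1}$ are nonzero, and $\hat\lambda_a\equiv\hat\lambda_b$ modulo $\xi^k$ on $\eta=0$, for some $a<b$.

In the second case, (10) gives $\partial_\xi\hat X_b\equiv1/(\hat\lambda_a-\hat\lambda_{\hat\rho(b)})$ modulo $\xi^k$ on $\eta=0$. The right side involves only modules of index less than $b$. Since the series $\hat X_{\hat\rho(b)}(\xi,0)$ is invertible under composition, those modules determine the $k$ coefficients of $\hat\Phi_b$. Thus $\dim Z\le n(k+1)-k$.

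By Proposition 5, generically $\hat p\in Z$ would imply $\dim T\le N(k+1)-k$. This contradicts (12), because $k>N^2$.

Let $O\subset\Omega$ be any nonempty open set on which $Q\ne0$. Condition 1 fails throughout $O$, so we can shrink $O$, one module at a time, until all $\partial_u\hat x_i$ are nonzero. Condition 2 also fails, so we can shrink $O$ further until the $\hat\lambda_b$ are pairwise distinct.

*Step 3: the two circuits have the same vector fields.* Fix $q\in O$. There are $N^2+1$ integers $d$ in $[t+N,k]$. By (11)–(13), at least one of them satisfies $\mathrm{gr}_d\hat T=S_d$. Fix such a $d$.

For $b\in\hat{\mathcal A}\cup\{*\}$, set $\mu_b=m_a$ if $\hat\ell_b$ is proportional to $\ell_a$ for some $a\in\mathcal A\cup\{*\}$, and set $\mu_b=0$ otherwise. The space $\hat B_b$ is closed under multiplication by $\hat X_b$. Hence, for $j\le t$,
$$
\hat\ell_b^{\,d-j}\,\mathrm{gr}_j\hat B_b\subseteq S_d\cap S_d(\hat\ell_b,t+1).
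$$
Since $N+t+1\le d+1$, Proposition 4(a) shows that this intersection has dimension $\mu_b$. As $\mathrm{gr}_0\hat B_b=0$, the truncation of $\hat B_b$ at degree $t$ has dimension at most $t\mu_b$. This truncation is also spanned by $t\hat m_b$ elements. Truncating $T\subseteq\hat T$ at degree $t$ and using (11), we get
$$
N(t-N+1)\le N+t\sum_b\min(\hat m_b,\mu_b).
$$
Since $t>N^2$, the integer $\sum_b\min(\hat m_b,\mu_b)$ is at least $N$.

On the other hand, $\sum_b\hat m_b=\hat n+1\le N$. Also $\sum_b\mu_b\le N$, because the $\hat\ell_b$ are pairwise non-proportional. Thus $\hat n=n$ and $\hat m_b=\mu_b$ for all $b$. We obtain a bijection $\pi:\hat{\mathcal A}\to\mathcal A$ with
$$
\hat\lambda_b=\lambda_{\pi(b)},\qquad \hat m_b=m_{\pi(b)},\qquad \pi(0)=0 .
$$

*Step 4: proof of (a).* By continuity, $\pi$ is locally constant on $O$, so $\hat V_b=V_{\pi(b)}$ on an open set. Adjacent regulators of the candidate have commuting fields, so their images are adjacent. Hence $\pi$ is an isomorphism of the rooted trees of regulators. It preserves numbers of children, so it extends to the terminal modules. By (10) and $\partial_rx_a=\lambda_a\partial_ux_a$, we have $d\hat x_b=dx_{\pi(b)}$ on this open set.

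For each such isomorphism $\pi$, consider the closed subset of $\Omega$ on which all $d\hat x_b-dx_{\pi(b)}$ vanish to infinite order. Since $O$ was arbitrary, these finitely many sets have dense union, so they cover $\Omega$. They are disjoint, because under either hypothesis $dx_a-dx_{a'}$ vanishes to infinite order nowhere when $a\ne a'$. As $\Omega$ is connected, one of the sets is all of $\Omega$. Integration gives (a).

*Step 5: proof of (b).* By (a), the sum of $\hat f_i(\hat y_a)-f_i(y_a)$ over the children $i$ of $a$ is a smooth function $G_a(x_a)$. The total $\sum_{a\in\mathcal A}G_a(x_a)$ is independent of $u$.

We claim that, generically, for each regulator $b\ne0$ and any smooth functions $G_a$,
$$
\sum_{a\in\mathcal A,\ a\le b}G_a(x_a)\text{ independent of }u\ \Longrightarrow\ G_b\text{ affine on }x_b(\Omega).
$$
Apply Proposition 5 to $\Psi(p,z)=\sum_{a\le b}z_a(X_a)$ in $J/\mathbb R[\eta]$, where the $z_a$ range over polynomials of degree at most $k$. Take for $z_a$ the Taylor polynomials of the $G_a$. Differentiation in $p_{bj}$ shows that
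$$
E=\mathbb R[\eta]+\sum_{a\in\mathcal A,\ a\le b}\mathbb R[X_a]
$$
contains $z_b'(X_b)X_{\rho(b)}^j$ for all $j\ge1$. If $M\le N$ is the number of summands in $E$, then $\dim E\le Mk+1$.

Suppose that $z_b''(0)\ne0$. The pair $1,\ z_b'(X_b)$ then has nonzero Wronskian on $X_{\rho(b)}=0$. Proposition 4, with multiplicity two at $\rho(b)$ and one elsewhere, gives
$$
\dim E\ge(M+1)(k-M)>Mk+1,
$$
a contradiction. Thus $G_b''(x_b)=0$ wherever $Q\ne0$, and the claim follows by continuity.

An affine term $\kappa_bx_b$ equals $\kappa_br+\kappa_b\phi_b(x_{\rho(b)})$. We can therefore absorb its $u$-dependent part into the term of $\rho(b)$, and repeat with the next largest regulator. This gives constants $\kappa_a$, with $\kappa_0=0$, such that the original functions satisfy
$$
G_a(x)=\kappa_ax-\sum_{c\in\mathcal A,\ \rho(c)=a}\kappa_c\phi_c(x)+\text{const}. \tag{14}
$$

If all children of $a$ are regulators, then also $G_a=\sum_c(\gamma_c-1)e^{\phi_c}$. Generically, the functions $1,x,\phi_c,e^{\phi_c}$ have nonzero Wronskian, as the linearly independent analytic example $\phi_c=x^{c+1}$ shows. Hence $\gamma_c=1$ and $\kappa_c=0$ for these children.

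Under the hypothesis of (b), every regulator other than $0$ is such a child. Thus all $\gamma_a$ equal $1$, and all $G_a$ are constant by (14). Each terminal module is an only child, so the two circuits are equivalent. ∎

Without the hypothesis of (b), equation (14) still determines the terminal modules up to finitely many constants. The factors $\gamma_a$ can then be unavoidable. For example, let $\rho(1)=\rho(2)=0$ and $\rho(3)=1$. For $0<\gamma<1$, the modules $\gamma f_1$, $f_2+(1-\gamma)f_1$ and $f_3(\cdot/\gamma)$ have the same load as $f_1,f_2,f_3$.

We finally consider approximate fits, using a compactness argument as in [1].

**Theorem 4.** *Let $\Sigma$ satisfy the hypothesis of Theorem 3. Let $\mathcal F$ be a family of smooth circuits with at most $n$ modules, in which the functions $\log\hat f_i$ and each of their derivatives are uniformly bounded on compact sets. For every $\epsilon>0$, there is a $\delta>0$ with the following property. If a circuit in $\mathcal F$ satisfies $\sup_\Omega|\hat D-D|<\delta$, then after relabeling it has exactly the wiring of $\Sigma$, and*
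$$
\sup_\Omega\big|\log\hat y_a-\log(\gamma_ay_a)\big|<\epsilon\qquad(a\in\mathcal A)
$$
*for some constants $\gamma_a>0$.*

*Proof.* Otherwise, there are candidates that violate the conclusion and whose errors tend to zero. By the Arzelà–Ascoli theorem, a subsequence has a fixed wiring, and its functions $\log\hat f_i$ converge with all derivatives on compact sets. The limit circuit has a load that differs from $\Lambda$ by a function of $R$. By Theorem 3, it has the wiring of $\Sigma$ and the regulator signals $\gamma_ay_a$. The logarithms of the signals converge uniformly on $\Omega$, so the conclusion holds far along the subsequence, a contradiction. ∎

## VII. Conclusion

We have shown that ribosome competition makes the interior of a genetic circuit identifiable. One module, learned as in [1], determines the wiring and the functions of a circuit that carries no reporter. A cell containing several such circuits can be examined one circuit at a time, since the others enter only through the background.

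Our results concern ideal steady-state data. Theorems 1 and 2 use analytic continuation. Theorem 3 uses only local data, but its polynomial $Q$ is not explicit, and we have not shown that Hill circuits satisfy $Q\ne0$. Theorem 4 gives no rate, and we expect deep modules to be sensitive to noise. Error bounds, promoters with several regulators, and feedback loops are directions for future work.
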